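# Time-Optimal Trajectories for the Damped Double Integrator in Free Space: Hidden Convexity under Nonlinear Drag

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article convexifies, without loss, the obstacle-free minimum-time problem for a double integrator with quadratic drag and a Euclidean bound on the input. The agent moves in any dimension and starts with any velocity below its terminal speed. Its arrival speed has a given upper limit, which covers both arrival at rest and free arrival. For every horizon, the set of reachable positions is convex and equals the reachable set of an explicit continuous-time semidefinite program. The time-optimal trajectory is unique, and for arrival at rest every Pontryagin extremal is globally time-optimal. Convexity and uniqueness extend to convex $\mathcal C^1$ drag laws with logarithmic slope at most 2 at the terminal speed, and to all convex $\mathcal C^1$ laws when arrival is free. Among obstacles, the results identify the last arc of an optimal trajectory to rest. For planar motion with quadratic drag, we also show that the set of positions and velocities reachable from rest is never convex, and that the extremal equations are not meromorphically integrable.

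*Index Terms*: time-optimal control, nonlinear drag, reachable sets, lossless convexification.

## I. Introduction

A thrust-limited point mass with quadratic air drag, called the damped double integrator, is a basic model of an aerial robot. Chipade and Panagou [1] asked for its minimum-time control in analytical form. Following path-velocity decomposition [2], they fix a shortest path and give formulas for a fast velocity profile on it. Along a fixed path, the timing problem is known to be convex [3], [4]. However, an agent that is already moving in another direction cannot follow the shortest path. Once the path is free, the problem is nonconvex even without obstacles.

For linear drag the free-space problem is well understood [5]–[7], and a speed limit has recently been treated as well [8]. In that setting, linearity makes the reachable sets convex and the adjoint equation explicitly solvable. Extremals under nonlinear resistance have been classified for related problems on a line [9].

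General convexity theorems for nonlinear systems need small inputs [10] or short horizons [11]. For long horizons, [12] describes the convex hull of the reachable set for systems with as many inputs as states. Lossless convexification [13], [14] removes nonconvex input constraints but does not make nonlinear dynamics convex. Drag is therefore usually handled by repeated linearization [15], without a guarantee of global optimality. Moment relaxations [16] are global, but in general are exact only in the limit of infinitely many moments. The relaxation below is of this type, and it is exact with five auxiliary scalar functions.

The main results are the following.

1. In free space, below the terminal speed and with any limit on the arrival speed, an explicit convex program gives exactly the reachable positions at every horizon (Theorem 1). This holds for quadratic drag and for all laws satisfying Assumptions 1 and 2.
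2. Under the same conditions, the time-optimal trajectory is unique and is recovered from this program. For arrival at rest, the maximum principle is sufficient for global optimality (Theorem 2).
3. In the plane, for linear-plus-quadratic drag, the extremal equations are meromorphically integrable exactly when the quadratic term is absent (Theorem 3).

To our knowledge, the first two results were previously available in dimension two or more only for linear dynamics.

### A. Organization

Section II gives the model, and Section III the convex program. Section IV proves that the program is exact. Section V treats minimum time and obstacles, Section VI treats integrability, and Section VII concludes.

## II. Modeling and Problem Statement

The agent moves in $\mathbb R^d$, $d\ge2$, according to

$$\dot r=v,\qquad \dot v=u-F(v),\qquad \|u\|\le1, \tag{1}$$

where $u$ is measurable and $F(v)=D(\|v\|)\,v/\|v\|$. Units are chosen so that the input bound and the terminal speed both equal 1.

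**Assumption 1.** The drag law $D:[0,\infty)\to[0,\infty)$ is convex and $\mathcal C^1$, with $D(0)=0$ and $D(1)=1$.

The model of [1], with drag $C_D\|v\|v$ and input bound $\bar u$, becomes $D(s)=s^2$ when speed is measured in units of $\bar v=\sqrt{\bar u/C_D}$ and time in units of $\bar v/\bar u$.

Write

$$s=\|v\|,\qquad g(s)=\frac{D(s)}{s},\qquad \Psi(s)=\int_0^sD(z)\,dz,\qquad L=D'(1),$$

with $g(0)=D'(0)$. By convexity, $g$ is nondecreasing, $g\le D'$, and $0\le g\le1$ on $[0,1]$. The field $F$ is $\mathcal C^1$, with

$$\nabla F(v)=gI+(D'-g)\frac{vv^T}{s^2}, \tag{2}$$

where the last term is zero at $v=0$.

The initial state $(r_0,v_0)$ is fixed, with $\|v_0\|<1$. Since $\dot s\le1-D(s)$, the speed stays below 1. Given $\nu\in[0,1]$, a trajectory on $[0,T]$ is *admissible* if $\|v(T)\|\le\nu$. Thus $\nu=0$ means arrival at rest and $\nu=1$ means free arrival. Let $\mathcal R(T)$ be the set of final positions of admissible trajectories.

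**Assumption 2.** Either $\nu=1$ or $L\le2$.

The bound $L\le2$ holds for $D=s^n$ with $1\le n\le2$, and for

$$D(s)=(1-\kappa)s+\kappa s^2,\qquad 0\le\kappa\le1. \tag{3}$$

**Problem 1 (Time-optimal trajectory).** Given $r_f$, find the least $T$, denoted $\tau^*$, such that $r_f\in\mathcal R(T)$, and find the corresponding input. We exclude the trivial case $\tau^*=0$.

A trajectory is a *Pontryagin arc* if there are a constant vector $p$ and a function $q$, not both zero, such that

$$\dot q=-p+\nabla F(v)q,\qquad q=\lambda u\ \text{ a.e.},\qquad \lambda:=\|q\|. \tag{4}$$

We scale $(p,q)$ so that $\|p\|\in\{0,1\}$. An admissible Pontryagin arc is an *extremal* if it also satisfies the transversality condition

$$\lambda(T)v(T)=-\nu\,q(T). \tag{5}$$

We use the following standard facts [18]. By Filippov's theorem, $\mathcal R(T)$ is compact. The minimum in Problem 1 is attained, because the agent can always stop and then move straight to $r_f$. The maximum principle gives two statements.

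- If an admissible trajectory of fixed duration maximizes a $\mathcal C^1$ function $\phi(r(T))$, and $\nabla\phi(r(T))\ne0$, then it is an extremal whose $p$ is a nonnegative multiple of $\nabla\phi(r(T))$.
- A trajectory that solves Problem 1 within an open set of positions is an extremal. If the final velocity is prescribed instead, it is a Pontryagin arc.

## III. Time-Optimal Trajectory through a Convex Program

The approach has two steps.

i) *Lifting.* Since $F$ is the gradient of $\Psi(\|v\|)$,

$$\|u\|^2=\|\dot v\|^2+2\frac{d}{dt}\Psi(s)+D(s)^2. \tag{6}$$

This expansion is familiar from the action functional of a gradient system [19]. We introduce variables $\sigma,w,\psi,\chi,\alpha$ standing for $s,s^2,\Psi(s),D(s)^2,\|\dot v\|^2$, and put

$$\mathcal K=\operatorname{Conv}\{(z,z^2,\Psi(z),D(z)^2):0\le z\le1\}.$$

A *relaxed trajectory* consists of Lipschitz functions $\tilde r,\tilde v,w,\psi$ and bounded measurable functions $\sigma,\chi,\alpha$ satisfying, almost everywhere,

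$$\dot{\tilde r}=\tilde v,\qquad \alpha+2\dot\psi+\chi\le1, \tag{7a}$$

$$(\sigma,w,\psi,\chi)\in\mathcal K,\qquad \|\tilde v\|\le\sigma, \tag{7b}$$

$$\begin{bmatrix}w&\dot w/2\\ \dot w/2&\alpha\end{bmatrix}\succeq
\begin{bmatrix}\|\tilde v\|^2&\tilde v\cdot\dot{\tilde v}\\ \tilde v\cdot\dot{\tilde v}&\|\dot{\tilde v}\|^2\end{bmatrix}, \tag{7c}$$

with boundary conditions

$$(\tilde r,\tilde v,w,\psi)(0)=\big(r_0,v_0,\|v_0\|^2,\Psi(\|v_0\|)\big),\qquad w(T)\le\nu^2. \tag{7d}$$

These constraints are convex, since (7c) is the Schur complement of a linear matrix inequality. For the laws (3), $\mathcal K$ is a linear image of the set of moments $(m_1,\dots,m_4)$ of probability measures on $[0,1]$. By the classical truncated moment theorem [20], that set is given by

$$\begin{bmatrix}1&m_1&m_2\\m_1&m_2&m_3\\m_2&m_3&m_4\end{bmatrix}\succeq0,\qquad
\begin{bmatrix}m_1-m_2&m_2-m_3\\m_2-m_3&m_3-m_4\end{bmatrix}\succeq0.$$

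For these laws, (7) is thus a semidefinite program in continuous time.

Let $\widetilde{\mathcal R}(T)$ be the set of final positions of relaxed trajectories. It is convex, and it contains $\mathcal R(T)$ by (6).

ii) *Exactness.* We show that no relaxed trajectory gets farther in the direction $p$ than an extremal does. An extremal first drives and then brakes. While it drives, convexity of $D$ gives the comparison. While it brakes, one term has the wrong sign, and we absorb it by Jacobi's multiplicative substitution with the weight $p\cdot v$.

## IV. Extremals and Reachable Positions

Along a Pontryagin arc, $g,D,D',\Psi$ are evaluated at $s(t)$, and differential relations hold almost everywhere. Define

$$x=p\cdot v,\qquad k=p\cdot q,\qquad m=q-\lambda gv,\qquad b=\dot\lambda-\lambda D'.$$

The function $b$ is bounded. The function $m$ is Lipschitz and equals $\lambda\dot v$.

**Lemma 1.** Along a Pontryagin arc, $\lambda$ has finitely many zeros, and

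$$b\le-p\cdot u\le1,\qquad \dot m=-p-bgv. \tag{8}$$

*Proof.* If $p=0$, then $q$ is a nonzero solution of a homogeneous linear equation and never vanishes. Otherwise $\dot q=-p\ne0$ at every zero of $q$, so the zeros are isolated.

Away from the zeros, $\dot\lambda=-p\cdot u+\lambda u^T\nabla F\,u$. Since $\nabla F\preceq D'I$ by (2), this bounds $b$. Finally, $(\nabla F)F=D'F$ gives

$$\dot m=-p+\nabla F\,q-\dot\lambda F-\nabla F\,(q-\lambda F)=-p-bF.\qquad\blacksquare$$

**Lemma 2 (One switch).** For an extremal with $\|p\|=1$, there is $t_s\in[0,T]$ such that $k>0$ on $[0,t_s)$ and $k<0$ on $(t_s,T]$. If $t_s<T$, then $\nu<1$ and $x>0$ on $[t_s,T)$.

*Proof.* Fix a unit vector $e\perp p$, and put

$$y=e\cdot v,\qquad \omega=x\,(e\cdot q)-yk=x\,(e\cdot m)-y\,(p\cdot m).$$

By (8), $\dot\omega=y$. By (5), $\omega(T)=0$ and $y(T)\,e\cdot q(T)\le0$.

We first show that $y$ does not change sign. Let

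$$\eta=\frac{y}{1+x},\qquad N=e\cdot m+\omega=\lambda(1+x)^2\dot\eta.$$

Then $\dot N=(1-bg)y$. Since $bg\le1$,

$$\frac{d}{dt}(N\eta)=\lambda(1+x)^2\dot\eta^2+(1-bg)(1+x)\eta^2\ge0.$$

At time $T$ we have $N\eta=(e\cdot q-\lambda gy)\,y/(1+x)\le0$. Hence $N\eta\le0$ throughout, and $\eta^2$ is nonincreasing. So $y$ stays zero once it vanishes. It follows that

$$y(t)\,\omega(t)=-y(t)\int_t^Ty\le0.$$

Summing this over an orthonormal basis of $p^\perp$ gives $x\,(q\cdot v)\le ks^2$. By (2) and (4),

$$\dot k=-1+gk+(D'-g)\frac{x\,(q\cdot v)}{s^2}\le-1+D'k.$$

Thus $k\exp(-\int_0^tD')$ is strictly decreasing, which gives $t_s$.

Suppose $t_s<T$. Then $q(T)\ne0$, so (5) gives $\nu=s(T)<1$ and $x(T)=-\nu k(T)/\lambda(T)\ge0$. On $(t_s,T)$ we have $\dot x+gx=k/\lambda<0$. Hence $x\exp(\int_0^tg)$ strictly decreases to a nonnegative value. $\blacksquare$

To compare a Pontryagin arc with a relaxed trajectory on the same interval, define

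$$\delta=\tilde v-v,\qquad \Delta=w-2v\cdot\tilde v+s^2,$$

$$E=\alpha-2\dot v\cdot\dot{\tilde v}+\|\dot v\|^2,\qquad B=\psi-\Psi-g\,v\cdot\delta.$$

The functions $\delta,\Delta,B$ vanish at time 0. Constraint (7c) is equivalent to

$$\begin{bmatrix}\Delta&\dot\Delta/2\\ \dot\Delta/2&E\end{bmatrix}\succeq
\begin{bmatrix}\|\delta\|^2&\delta\cdot\dot\delta\\ \delta\cdot\dot\delta&\|\dot\delta\|^2\end{bmatrix}. \tag{9}$$

In particular $\dot\Delta^2\le4\Delta E$, so $\sqrt\Delta$ is Lipschitz.

**Lemma 3 (Comparison).** For every Pontryagin arc and every relaxed trajectory,

$$0\le2B-g\Delta\le(L-g)\Delta, \tag{10}$$

$$2p\cdot\big(r(T)-\tilde r(T)\big)\ge2(q\cdot\delta+\lambda B)(T)+\int_0^T(\lambda E-2bB)\,dt. \tag{11}$$

Moreover, let $\|p\|=1$, $A\in\{0,1\}$, $Y=A+x$ and $Z=p\cdot m/Y$. On any interval where $Y>0$ and

$$\max(b,0)\,(L-g)\le\frac{1-Abg}{Y}, \tag{12}$$

one has

$$\lambda E-2bB\ge\frac{d}{dt}(Z\Delta)+\lambda Y^2\left\|\frac{d}{dt}\frac{\delta}{Y}\right\|^2. \tag{13}$$

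If $L\le2$, then (12) holds with $A=0$ wherever $x>0$.

*Proof.* At a fixed time, write $(\sigma,w,\psi,\chi)$ as an average of points $(z,z^2,\Psi(z),D(z)^2)$ with $z\in[0,1]$. Then $2B-g\Delta$ is the average of

$$G(z)=2\Psi(z)-2\Psi(s)-g(s)(z^2-s^2).$$

We have $G(s)=0$, $G'(z)=2z(g(z)-g(s))$ and $G''(z)\le2(L-g(s))$. Therefore $0\le G(z)\le(L-g)(z-s)^2$. The average of $(z-s)^2$ is $w-2s\sigma+s^2$, which is at most $\Delta$ because $v\cdot\tilde v\le s\sigma$. This proves (10) almost everywhere, and hence everywhere by continuity.

Similarly, $\Gamma=\chi-D^2-2D'(\psi-\Psi)$ is the average of

$$2\int_s^zD(\zeta)\big(D'(\zeta)-D'(s)\big)\,d\zeta,$$

so $\Gamma\ge0$. Subtract (6) from the inequality in (7a) and multiply by $\lambda$. Using $\lambda\|u\|^2=\lambda$ and then (8), we get

$$\begin{aligned}
0&\ge\lambda E+2m\cdot\dot\delta+2\lambda\frac{d}{dt}(\psi-\Psi)+\lambda(\chi-D^2)\\
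&=2p\cdot\delta+2\frac{d}{dt}(q\cdot\delta+\lambda B)+\lambda E+\lambda\Gamma-2bB.
\end{aligned}$$

Integration gives (11).

Next put $h=\dot x/Y$, so that $Z=\lambda h$. By (8), $\dot Z=-(1+bgx)/Y-\lambda h^2$. By (10) and (12),

$$\lambda E-2bB\ge\lambda E-\frac{1+bgx}{Y}\Delta
=\frac{d}{dt}(Z\Delta)+\lambda\big(E-h\dot\Delta+h^2\Delta\big).$$

Applying (9) to the vector $(-h,1)$ bounds the last bracket below by $\|\dot\delta-h\delta\|^2$. This is (13).

Finally, convexity gives $D(s)\ge1-L(1-s)$. If $L\le2$, then $1+D(s)\ge Ls$. Hence $L-g\le1/s\le1/x$ wherever $x>0$, and (12) follows from $b\le1$. $\blacksquare$

**Lemma 4 (Global optimality).** Under Assumptions 1 and 2, every extremal and every relaxed trajectory satisfy $p\cdot\tilde r(T)\le p\cdot r(T)$. Equality holds only if $\tilde v\equiv v$. In particular, $\tilde v\equiv v$ whenever $p=0$.

*Proof.* Take $t_s$ from Lemma 2, and put $t_s=T$ if $p=0$. On $[0,t_s]$ we have $b\le0$ by (8) and $B\ge0$ by (10). So the integrand in (11) is at least $\lambda\|\dot\delta\|^2$ there.

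The boundary term in (11) is nonnegative, since (5) and $\|\tilde v(T)\|\le\nu$ give $q(T)\cdot\delta(T)\ge0$. This settles the case $t_s=T$.

Let $t_s<T$. Then $\nu<1$, so $L\le2$, and (13) holds on $[t_s,T)$ with $Y=x$ and $Z=k/x-\lambda g$. Note that $Z(t_s)\le0$. We claim that

$$2(q\cdot\delta+\lambda B)(T)+\lim_{t\to T}Z\Delta\ge0. \tag{14}$$

*Case (1): $\nu=0$.* Here $\Delta(T)=0$, so $\Delta=O((T-t)^2)$. Also $x(T)=0$ and $\dot x(T)=k(T)/\lambda(T)<0$, so $Z=O((T-t)^{-1})$. The limit is zero.

*Case (2): $\nu>0$.* By (5), $Z(T)=-\lambda(1/\nu+g)$. At time $T$, the bound $w\le\nu^2=s^2$ gives

$$2q\cdot\delta=\frac{\lambda}{\nu}\big(2\nu^2-2v\cdot\tilde v\big)\ge\frac{\lambda}{\nu}\Delta.$$

Together with $2\lambda B\ge\lambda g\Delta$, this proves (14).

Combining (11), (13) and (14),

$$2p\cdot\big(r(T)-\tilde r(T)\big)\ge\int_0^{t_s}\lambda\|\dot\delta\|^2dt+\int_{t_s}^T\lambda x^2\left\|\frac{d}{dt}\frac{\delta}{x}\right\|^2dt.$$

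If the right side vanishes, then $\delta=0$ on $[0,t_s]$ and $\delta/x$ is constant on $[t_s,T)$. Hence $\delta\equiv0$. $\blacksquare$

**Theorem 1 (Lossless convexification).** Let Assumptions 1 and 2 hold, and let $\|v_0\|<1$. For every $T>0$:

- (a) $\mathcal R(T)=\widetilde{\mathcal R}(T)$. In particular, $\mathcal R(T)$ is convex.
- (b) If $\mathcal R(T)\ne\emptyset$, then for each unit vector $e$ exactly one admissible trajectory maximizes $e\cdot r(T)$, and every extremal with $p=e$ is that trajectory. Thus $\mathcal R(T)$ is a point or a strictly convex body.
- (c) If a relaxed trajectory ends on the boundary of $\mathcal R(T)$, then $(\tilde r,\tilde v)$ is an admissible trajectory of (1).

*Proof.* (a) Suppose first that $\mathcal R(T)\neq\emptyset$, and let $z\notin\mathcal R(T)$. An admissible trajectory minimizing $\|r(T)-z\|^2$ is an extremal whose $p$ is a nonnegative multiple of $z-r(T)$. Whether or not $p=0$, Lemma 4 gives

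$$(z-r(T))\cdot(\tilde r(T)-r(T))\le0$$

for every relaxed trajectory. Hence $z\notin\widetilde{\mathcal R}(T)$.

If $\mathcal R(T)=\emptyset$, then full braking along $v_0$ for time $T$ leaves a speed $\nu'>\nu$. This motion is an extremal for the limit $\nu'$, with $p=0$ and $q=-\exp(\int_0^tD')\,v_0$. A relaxed trajectory for $\nu$ is also one for $\nu'$, so Lemma 4 would give $\|\tilde v(T)\|=\nu'$. This contradicts (7c) and (7d).

(b) A maximizer exists and is an extremal with $p=e$ or $p=0$. Lemma 4 gives both claims about trajectories. Every supporting hyperplane therefore meets $\mathcal R(T)$ in a single point.

(c) Choose an outer normal $e$ at $\tilde r(T)$, and apply the equality case of Lemma 4 to the maximizer in (b). $\blacksquare$

The same comparison covers a prescribed arrival velocity, provided it does not point against $p$.

**Proposition 1.** Let Assumption 1 hold with $L\le2$, and consider a Pontryagin arc with $p\cdot v(T)\ge0$. Every relaxed trajectory with $\tilde v(T)=v(T)$ and $w(T)=s(T)^2$ satisfies $p\cdot\tilde r(T)\le p\cdot r(T)$. Equality holds only if $\tilde v\equiv v$.

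*Proof.* Here $\Delta(T)=0$, and the boundary term in (11) vanishes. If $p=0$, then $b\le0$ and (11) suffices.

Let $\|p\|=1$ and $P=p\cdot m=\lambda\dot x$. Let $t_1$ be the first time with $P\le0$, or $T$ if there is none. On $[0,t_1)$ we have $\dot x>0$, so $b\le-gx$. Where $b>0$, this gives $x<0$ and

$$b(L-g)\le g(2-g)|x|\le1\le\frac{1-bg}{1+x}.$$

So (12) holds on $[0,t_1)$ with $A=1$. If $t_1=T$, integrating (13) finishes the proof.

Let $t_1<T$. By (8), $\dot P=-1-bgx$, which is negative whenever $x\le\epsilon_0$, for some $\epsilon_0>0$. Suppose $x\le0$ at some time in $[t_1,T)$. At the first such time $P\le0$, so both $P$ and $x$ strictly decrease from then on. This contradicts $x(T)\ge0$. Hence $x>0$ on $[t_1,T)$, and (13) holds there with $A=0$.

If $x(T)=0$, then $P(T)<0$, since otherwise $P>0$ and $x<0$ just before $T$. In every case, therefore, $Z=O((T-t)^{-1})$ and $Z\Delta\to0$ at $T$. The terms at $t_1$ vanish because $P(t_1)=0$ or $t_1=0$. Integrating (13) over both intervals proves the claim as in Lemma 4. $\blacksquare$

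The convexity in Theorem 1 is not inherited from the full state space.

**Proposition 2.** Let $d=2$, $D=s^2$ and $r_0=v_0=0$. For every $T>0$, the set of reachable states $(r(T),v(T))$ is nonconvex.

*Proof.* For $\tau<T$ close to $T$, let $\gamma_\tau$ use the input $(1,0)$ until time $\tau$ and $(-1,0)$ afterwards. Its final speed

$$\nu(\tau)=\tan\big(\arctan(\tanh\tau)-T+\tau\big)$$

is positive and has positive derivative. The trajectory $\gamma_\tau$ is an extremal for the limit $\nu(\tau)$, with $p=(1,0)$, $q=(k,0)$, $\dot k=-1+2sk$ and $k(\tau)=0$. By Theorem 1, it maximizes $r_1(T)$ under that limit.

Fix one such $\tau_0$, with its functions $s$ and $k$, and put $J=r_1(T)+k(T)v_1(T)$. Passing from $\gamma_{\tau_0}$ to a trajectory $(\tilde v,\tilde u)$ changes $J$ by

$$\int_0^Tk\Big[\tilde u_1-u_1-\big(\|\tilde v\|\tilde v_1-2s\tilde v_1+s^2\big)\Big]dt.$$

For $\gamma_\tau$, this change is $O((\tau-\tau_0)^2)$.

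Now tilt the braking input of $\gamma_{\tau_0}$ to $(-\cos\epsilon\theta,\sin\epsilon\theta)$, with $\theta(t)$ bounded. Then $\tilde v_1=s+O(\epsilon^2)$ and $\tilde v_2=\epsilon\zeta+O(\epsilon^3)$, where $\dot\zeta=\theta-s\zeta$ and $\zeta(\tau_0)=0$. The change in $J$ is

$$\frac{\epsilon^2}{2}\int_{\tau_0}^T|k|(\zeta^2-\theta^2)\,dt+O(\epsilon^4).$$

Take $\theta=1/((t-\tau_0)\log(1/\rho))$ on $[\tau_0+\rho^2,\tau_0+\rho]$, and zero elsewhere. Then $\int|k|\theta^2=O(1/\log(1/\rho))$, while $\zeta\ge e^{-T}$ after time $\tau_0+\rho$. Fix $\rho$ so small that the coefficient of $\epsilon^2$ is positive.

The midpoint of this final state and its mirror image in the first axis has the same value of $J$. Its velocity is $(\nu(\tau),0)$ for some $\tau=\tau_0+O(\epsilon^2)$. If it were reachable, its value of $J$ would be at most that of $\gamma_\tau$, so the change in $J$ would be at most $O(\epsilon^4)$. This is false for small $\epsilon$. $\blacksquare$

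## V. Time-Optimal Velocity Profiles under Bounded Inputs

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $\|v_0\|<1$.

- (a) Problem 1 has exactly one optimal trajectory. Its duration $\tau^*$ is the least $T$ for which (7) is feasible with $\tilde r(T)=r_f$. Every such solution at $T=\tau^*$ gives the optimal input as $u=\dot{\tilde v}+F(\tilde v)$.
- (b) If $\nu=0$, this feasibility holds exactly for $T\ge\tau^*$, and every extremal is the time-optimal trajectory to its final position.

*Proof.* (a) The description of $\tau^*$ follows from Theorem 1(a). An optimal trajectory is an extremal. Any relaxed trajectory with the same duration and final position gives equality in Lemma 4, so it has the same velocity. This applies in particular to any other optimal trajectory.

(b) The agent can wait at rest, so $\mathcal R(T)$ increases with $T$. Suppose that the final position of an extremal of duration $T$ could be reached at rest earlier. Extend the faster trajectory to time $T$ with $u=0$. By Lemma 4 it coincides with the extremal. But the extremal has $\|u\|=1$ almost everywhere by Lemma 1, a contradiction. $\blacksquare$

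In a tangent graph, the last edge of a shortest path is the obstacle-free shortest path. Time-optimal trajectories have the same property.

**Corollary 1 (Obstacles).** Let Assumption 1 hold, with $L\le2$, $\nu=0$ and $\|v_0\|<1$. Let $\mathcal O$ be a closed set with $r_f\notin\mathcal O$. Consider a trajectory to $r_f$ that is time-optimal among those avoiding the interior of $\mathcal O$. After its last contact with $\mathcal O$, it is the unique obstacle-free time-optimal trajectory from the contact state. If it has no contact, it is the obstacle-free optimum from $(r_0,v_0)$.

*Proof.* Let $t_c$ be the last contact time, or 0 if there is none. For $t_c<t<T$, the part on $[t,T]$ is time-optimal within the open set $\mathbb R^d\setminus\mathcal O$, so it is an extremal. Normalize the corresponding vectors $(p,q(T))$ to unit length, and take a convergent subsequence as $t\downarrow t_c$. Conditions (4) and (5) pass to the limit. The part on $[t_c,T]$ is therefore an extremal, and Theorem 2(b) applies. $\blacksquare$

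By the same limit argument, an arc between two consecutive contacts is a Pontryagin arc. If $p\cdot v\ge0$ at its end, Proposition 1 shows that the convex program recovers it from its end states and duration.

For arrival at rest in free space, Theorem 2(b) justifies the following search. Each step is one convex feasibility problem.

**Algorithm 1: Minimum time to rest at $r_f$, with tolerance $\varepsilon$**

1. Set $T_-=0$. Let $T_+$ be the time needed to stop and then move straight to rest at $r_f$.
2. While $T_+-T_->\varepsilon$, put $T=(T_-+T_+)/2$. If (7) is feasible with $\tilde r(T)=r_f$, set $T_+=T$. Otherwise set $T_-=T$.
3. Return $[T_-,T_+]$, which contains $\tau^*$.

## VI. An Obstruction to Analytical Expressions

The classical route to the analytical form requested in [1] is to find enough first integrals to solve (1) and (4) by quadratures. We show that this route is closed, by the method that [17] applied to the minimum-time Kepler problem.

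Let $d=2$, let $D$ be given by (3), and rotate so that $p=(1,0)$. The equations for $(v,q)$ are Hamiltonian, with

$$H=v_1+\lambda-(1-\kappa+\kappa s)\,q\cdot v.$$

This function is holomorphic on the connected complex symplectic manifold

$$\mathcal M=\{(v,q,s,\lambda)\in\mathbb C^6:\ s^2=v\cdot v,\ \lambda^2=q\cdot q,\ s\lambda\ne0\}.$$

We use the Morales–Ramis theorem [21]. It states that if a holomorphic Hamiltonian system with two degrees of freedom has a second independent meromorphic first integral near a nonconstant integral curve, then the differential Galois group of the normal variational equation has abelian identity component. This group contains the monodromy group.

**Theorem 3.** The Hamiltonian $H$ has a meromorphic first integral on $\mathcal M$ functionally independent of $H$ if and only if $\kappa=0$.

*Proof.* If $\kappa=0$, then $\dot q=q-p$, and $q_2/(q_1-1)$ is such an integral.

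Let $\kappa>0$. Put $f=1-D=(1-s)(1+\kappa s)$ and fix $a\in(0,1)$. Straight acceleration with $H=a$ gives the integral curve

$$v=(s,0),\qquad q=(\lambda,0),\qquad \lambda=\frac{a-s}{f},\qquad \dot s=f,$$

with $s\in\mathbb C\setminus\{0,a,1,-1/\kappa\}$. The variations $y$ of $v_2$ and $\ell$ of $q_2$ satisfy

$$\dot y=\ell/\lambda-gy,\qquad \dot\ell=g\ell+\kappa\lambda y.$$

Eliminating $\ell$ and using $\dot\lambda=-1+\lambda D'$ gives $\frac{d}{dt}(\lambda\dot y)=gy$. In the variable $s$, this reads

$$f(s)\,\frac{d}{ds}\left((a-s)\frac{dy}{ds}\right)=g(s)\,y. \tag{15}$$

All singular points of (15), including infinity, are regular. The exponents are $\{0,0\}$ at $a$, and $\{0,1\}$ at each of $1$ and $-1/\kappa$.

Suppose a second integral exists. The monodromy group then has an abelian subgroup of finite index, so some line of solutions has a finite orbit. The monodromy at $a$ is unipotent and nontrivial, and its only finite orbit on lines is its fixed line. That line is therefore invariant under the whole group.

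Let $y$ span it. At each finite singular point, the only eigenvalue of the monodromy is 1, so $y$ is single-valued. The exponents are nonnegative integers, so $y$ is entire. Since infinity is a regular singular point, $y$ is a polynomial, say of degree $n$.

Since $f+sg=1$, the polynomials $f$ and $g$ are coprime. Then (15) shows that $f$ divides $y$, so $n\ge2$. But comparing leading coefficients in (15) gives $\kappa n^2=\kappa$, a contradiction. $\blacksquare$

## VII. Conclusion

Quadratic drag destroys the integrability of the planar extremal equations and the convexity of the reachable states. Yet in free space, below the terminal speed, the reachable positions remain convex for every horizon and every limit on the arrival speed. The minimum-time trajectory is unique and is given exactly by a convex program.

Three matters are not settled here: prescribed arrival velocities with $p\cdot v(T)<0$, the choice of contacts among obstacles, and error bounds for time discretizations of (7).
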